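# A Grain of Doubt and the Collapse of Misguided Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Heidhues, Kőszegi and Strack's model of misguided learning, an agent who is certain of an inflated ability settles on a false belief about his environment. We ask what happens if he is only almost certain. In a linear-normal version of the model, and for every discount factor, we let the prior variance of ability vanish and characterize beliefs over the infinite horizon. If misguided learning is self-correcting, doubt is irrelevant. If it is self-defeating, the outcome remains random however small the doubt: the agent either keeps the false belief forever, or holds it for a long time and then abruptly drops it for the truth. The odds are governed by the feedback $\lambda$ from actions to beliefs to actions. For $0<\lambda<1/2$, the probability of collapse converges to $\mathbb P[\int_0^\infty r^{-\lambda}dM_r>0]$, where $M$ is a driftless geometric Brownian motion. At $\lambda=1/2$ it converges to one half. Under stronger feedback, early history decides the outcome.

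## 1 Introduction

Heidhues, Kőszegi and Strack (2018, henceforth HKS) study an agent who overrates his ability and therefore blames disappointing output on an external fundamental. His response lowers output further, and he ends up at a false but stable belief. As in much of the literature on misspecified learning, the mistaken belief is held with certainty. Does the prediction extend to someone who is merely very sure?

Over a fixed horizon a small doubt changes little, but the theory concerns the long run. There, two answers are plausible. A Bayesian whose prior covers the truth might eventually find it. Alternatively, because his action settles down, he might never see the variation that separates ability from the fundamental. The issue turns on how quickly the action settles, a question that HKS leave open when discussing the stability of overconfidence (their Section 5.3). The closest results, due to Kaji, Kandori and Yamamoto (2026a,b), favor the second answer. They show that exact learning generically has probability zero, and that a false belief persists if the prior is already suitably concentrated around it.

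We show that when learning is self-defeating, neither answer is right. An arbitrarily small doubt turns the HKS prediction into a lottery between their stable belief and the truth, and both outcomes keep positive probability as the doubt vanishes.

Section 2 sets up the model. The agent is a correctly specified, optimally experimenting Bayesian whose prior about ability has the wrong mean and a large precision $\tau$.

Section 3 contains the results. Beliefs either stay near the stable belief forever, or move in one comparatively short episode to a neighborhood of the truth and stay there (Theorem 1). The probability of such a collapse vanishes if and only if misguided learning is self-correcting. Otherwise its probability and date undergo a phase transition when the feedback $\lambda$ equals one half (Theorem 2). Below this threshold the limiting probability is a function of $\lambda$ alone, and lies strictly between zero and one half (Proposition 1). Section 4 discusses related work and Section 5 concludes. Proofs are in the Appendix.

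## 2 Learning Environment

### 2.1 Setup

At each date $t\ge1$ the agent chooses $e_t$ from a compact interval $E=[\underline e,\overline e]$ and observes output $q_t=Q(e_t,A,\Phi)+\epsilon_t$, where
$$Q(e,a,\phi)=a\,u(e)+\phi\,v(e)+G(e).$$
The $\epsilon_t$ are independent standard normals. The functions $u,v,G$ are $C^3$, and $v,v'>0$. The true ability and fundamental, $\theta^*=(A,\Phi)$, are fixed, and $\mathbb P$ denotes the corresponding objective probability.

Under the agent's prior, $a\sim N(\tilde a,1/\tau)$ and $\phi\sim N(\phi_0,1/N_0)$ are independent. Let $\Delta=\tilde a-A\neq0$. The case $\tau=\infty$ is the agent of HKS, whom we call the *dogmatist*. We let $\tau\to\infty$, holding all other primitives fixed.

The agent maximizes expected output with discount factor $\delta\in[0,1)$. For each $\tau$ he follows any pure strategy that is optimal after every history. We write $\theta_t=(a_t,\phi_t)$ for his posterior mean and $e^*(\theta)$ for the smallest maximizer of $Q(\cdot,\theta)$.

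Let $x(e)=u(e)/v(e)$. Output at action $e$ is a signal of $\phi+a\,x(e)$.

**Assumption 1.** $u'(e)/v'(e)<x(e')$ for all $e,e'\in E$.

For $u>0$, this follows from the HKS condition $Q_{ea}\le0$. It implies $x'<0$. If the inequality is reversed throughout, replacing $(a,u)$ by $(-a,-u)$ restores it.

An agent who overrates himself by $b$ explains the average output of action $e$ by the parameter $(A+b,\Phi-b\,x(e))$.

**Assumption 2.** (i) At every such parameter with $b$ between $0$ and $\Delta$ and $e\in E$, we have $Q_{ee}<0$ on $E$ and $Q_e(\underline e)>0>Q_e(\overline e)$. (ii) The map $e\mapsto e^*(\tilde a,\Phi-\Delta x(e))$ has a unique fixed point $e_\infty$, at which its slope $\lambda$ differs from one.

### 2.2 Applications

*Delegation.* The delegation model of HKS has exactly the form above, with $G=0$, $u>0$ and $u'<0$.

*Effort.* Their specification $(a+e)\phi-e^2/2$ can be written as $a'+(\tilde a+e)\phi-e^2/2$, where $a'=(a-\tilde a)\phi$. The dogmatist is sure that $a'=0$, and our model applies when the normal doubt is placed on $a'$. If $0<A<\tilde a$ and $\underline e=0<\Phi<\overline e$, both assumptions hold and $\lambda=(\Phi-e_\infty)/(\tilde a+e_\infty)$. Every $\lambda\in(0,1)$ arises for some parameters.

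### 2.3 Preliminaries

The *stable belief* is $\theta_\infty=(\tilde a,\phi_\infty)$, where $\phi_\infty=\Phi-\Delta x_\infty$ and $x_\infty=x(e_\infty)$. The map in Assumption 2(ii) sends $E$ into its interior, so $\lambda<1$. By Assumption 1, $\lambda$ has the sign of $\Delta$. Thus $\lambda>0$ is the self-defeating learning of an overconfident agent, and $\lambda<0$ is the self-correcting learning of an underconfident one. A second constant will set the time scale:
$$\kappa=\frac{\big(v(e_\infty)x'(e_\infty)\big)^2}{|Q_{ee}(e_\infty,\theta_\infty)|}>0 .$$

To describe beliefs, put $x_t=x(e_t)$ and $h_t=v(e_t)^2$, with $x_0=0$ and $h_0=N_0$. Define
$$N_t=\sum_{s=0}^th_s,\qquad \bar x_t=\frac1{N_t}\sum_{s=0}^th_sx_s,\qquad S_t=\tau+\sum_{s=0}^th_s(x_s-\bar x_t)^2 .$$
The posterior is normal, and $S_t$ is the precision of the belief about ability. It grows only through variation in actions.

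## 3 Main Mechanism and Economic Implications

### 3.1 Why a Small Doubt Matters

This subsection is heuristic. Let $\xi_t=x(e^*(\theta_t))$, and let $\rho_t$ be the value of $u'/v'$ at $e^*(\theta_t)$. How strongly the action responds to news depends on the covariance between the marginal product and output. We normalize this covariance to
$$w_t=N_t\,\mathrm{Cov}_t(\rho_ta+\phi,\ \xi_ta+\phi)=1+\frac{N_t(\bar x_t-\rho_t)(\bar x_t-\xi_t)}{S_t},\tag{1}$$
and call it the agent's *responsiveness*. A dogmatist has $w_t=1$ forever.

When $\lambda<1/2$, a dogmatist's action differs from its past average by an amount of order $t^{-1/2}$. The last term in (1) is then of order $\sqrt t/\tau$, so doubt begins to matter after about $\tau^2$ periods. In the time unit $s=\kappa^2t/\tau^2$,
$$dw=w\,dB+\frac\lambda s\,w(w-1)\,ds,\qquad w_0=1,\tag{2}$$
where $B$ is a Brownian motion.

The first term drives $w$ toward zero. The agent then stops responding to news, and his data stop revealing his ability. The second term is present only because he is wrong. An overconfident agent underestimates the marginal product, so an action above its past average tends to bring a pleasant surprise. He raises the action further, which raises $w$. This force is quadratic in $w$ and can cause an explosion.

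To solve (2), define, for $\lambda<1/2$,
$$M_s=e^{B_s-s/2},\qquad U_s=\int_0^sr^{-\lambda}\,dM_r-s^{-\lambda}M_s,\qquad I_\lambda=\int_0^\infty r^{-\lambda}\,dM_r .$$
Then $1/w_s=-s^\lambda U_s/M_s$ and $dU_s=\lambda s^{-1-\lambda}M_s\,ds$. If $\lambda<0$, then $U$ decreases from zero and $w$ stays finite. If $\lambda>0$, then $U$ increases from $-\infty$ to $I_\lambda$. The explosion time $\Theta=\inf\{s>0:U_s=0\}$ is therefore finite exactly when $I_\lambda>0$.

### 3.2 Persistence or Collapse

Let $T^*=\inf\{t:|a_t-\tilde a|\ge|\Delta|/2\}$ be the date of collapse, with $T^*=\infty$ if there is none. Our first result rules out partial corrections and relapses.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\alpha>0$ there is a $C_\alpha$ such that, with probability tending to one as $\tau\to\infty$, the following hold simultaneously for all $t\ge\tau$:*

*(i) $|\theta_t-\theta_\infty|\le\alpha$ if $t\le T^*-C_\alpha\tau$;*

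*(ii) $|\theta_t-\theta^*|\le\alpha$ if $t\ge T^*+C_\alpha\tau$;*

*(iii) $|e_{t+1}-e^*(\theta_t)|\le\alpha$.*

Posterior variances are $O(1/\tau)$ at these dates, so the theorem describes the whole belief. Our main result concerns the probability of collapse, $p_\tau=\mathbb P[T^*<\infty]$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\tau\to\infty$.*

*(i) If $\lambda<0$, then $p_\tau\to0$.*

*(ii) If $0<\lambda<1/2$, then*
$$p_\tau\to p(\lambda):=\mathbb P\Big[\int_0^\infty r^{-\lambda}\,dM_r>0\Big],$$
*and $\kappa^2T^*/\tau^2$ converges in distribution to $\Theta$.*

*(iii) If $\lambda=1/2$, then $p_\tau\to1/2$. Conditional on collapse, $\tau^2/(2\kappa^2T^*\log\tau)$ converges in distribution to the square of a standard normal.*

*(iv) If $1/2<\lambda<1$, then $0<\liminf p_\tau\le\limsup p_\tau<1$. Conditional on collapse, $T^*/\tau^{1/\lambda}$ is tight in $(0,\infty)$. For the myopic strategy $e_{t+1}=e^*(\theta_t)$, $p_\tau$ converges to the probability that the myopic dogmatist has $\phi_t<\phi_\infty$ for all large $t$.*

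**Proposition 1.** *The function $p$ is continuous on $(0,1/2)$ and satisfies $0<p(\lambda)<1/2$. It tends to $0$ as $\lambda\downarrow0$ and to $1/2$ as $\lambda\uparrow1/2$.*

The proof of the theorems has six steps. Step 1 bounds deliberate experimentation. Step 2 shows that beliefs remain near the stable belief while $w_t$ is bounded, and Step 3 derives the discrete counterpart of (2). Step 4 shows that a small $w_t$ traps the agent forever. Step 5 shows that a large $w_t$ sets off a permanent collapse. Step 6 determines which happens first.

### 3.3 Implications

*Dogmatism as an approximation.* In this environment, a dogmatist's long-run behavior approximates that of a nearly certain agent if and only if learning is self-correcting. The feedback that makes overconfidence costly is also what makes it fragile.

*Heterogeneity.* Identical overconfident agents in identical environments split into two groups. Both hold sharp beliefs and predict their own output well, but only one acts almost optimally. For $\lambda\le1/2$, the limiting shares depend neither on patience nor on the prior about the fundamental.

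*Good news.* During the collapse, the agent's expected forecast error is positive (Lemma 5). He comes to doubt himself because things are going better than his theory allows. Under strong feedback, the myopic agents who recant are those whose pessimism overshot early on and who have since been recovering from it.

*Timing.* The collapse occurs after roughly $\tau^{\min\{2,1/\lambda\}}$ periods but lasts only $O(\tau)$ periods. To an observer, a long-held belief disappears suddenly without any change in the environment.

## 4 Related Literature

### 4.1 Overconfidence

Heidhues, Kőszegi and Strack (2021) use stochastic approximation to prove convergence for dogmatic agents in a normal environment. Ba (2021) lets an agent switch between models according to their fit, and finds overconfidence more robust than underconfidence. Our agent updates a single prior and the ranking is reversed. Hestermann and Le Yaouanq (2021) obtain a ranking like ours through a different channel: overconfident agents learn about themselves by changing environments.

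### 4.2 Misspecified and Incomplete Learning

The stable belief is a Berk–Nash equilibrium (Esponda and Pouzo, 2016). Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021) study convergence for a given misspecified prior. Frick, Iijima and Ishii (2020) show that a slight misspecification can overturn correct social learning. We perturb in the opposite direction.

Incomplete learning in correctly specified control problems goes back at least to Lai and Robbins (1982) and Easley and Kiefer (1988). The closest work is Kaji, Kandori and Yamamoto (2026a,b), who treat a normal regression with general payoffs. Their global theorem rules out exact learning at a fixed prior but does not give the distribution of limit beliefs. It is compatible with Theorem 1, where the error vanishes only as $\tau\to\infty$. Their local theorem starts the agent near a Berk–Nash equilibrium, with a precision about mean output that is chosen large after the other precision is fixed. Loosely speaking, their agent begins after the window in which our collapse occurs.

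Two of our ingredients have counterparts in their papers: multiplicative noise shuts down variation in actions (Step 4), and patience has only a small effect on behavior (Step 1). We prove the versions we need. To our knowledge, the collapse, its probability and its timing are new.

Cho, Williams and Sargent (2002) study escapes from self-confirming equilibrium that recur because the learner discounts old data. Our agent forgets nothing and escapes at most once. The threshold $1/2$ for speeds of convergence is familiar from urn models (Freedman, 1965).

## 5 Conclusion

Under self-defeating learning, the stable belief remains a possible long-run outcome for a fully Bayesian agent, and for $\lambda<1/2$ it is the more likely one. But no finite degree of confidence brings its probability close to one in the limit we study.

Our results use output that is linear in the unknown parameters, together with normal priors and noise. We do not claim that the odds are the same for other forms of doubt, such as a small weight on a diffuse alternative. That case remains open, as does the case of nonlinear output.

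## A Proofs

Throughout, $\tau$ is large and $o(1)$ refers to $\tau\to\infty$. Positive constants $c,C$ may change from line to line, but do not depend on $\tau$, the date or the strategy. The history through date $t$ is $\mathcal F_t$. Note that $x_{t+1},h_{t+1},N_{t+1},\bar x_{t+1},S_{t+1}$ are $\mathcal F_t$-measurable.

### A.1 Auxiliary Results

**Updating.** Define
$$b_t=a_t-A,\qquad \eta_t=\phi_t-\Phi+b_t\bar x_t,\qquad g_t=x_{t+1}-\bar x_t,\qquad \hat h_t=h_{t+1}N_t/N_{t+1}.$$
Split $g_t=D_t+d_t$, where $D_t=\xi_t-\bar x_t$ is the myopic gap and $d_t=x_{t+1}-\xi_t$ is experimentation. The forecast error for output, divided by $v(e_{t+1})$, is
$$\iota_{t+1}=\epsilon_{t+1}/\sqrt{h_{t+1}}-\eta_t-b_tg_t .$$
Inverting the posterior precision matrix gives $\mathrm{Cov}_t(xa+\phi,x'a+\phi)=H_t(x,x')/(N_tS_t)$, where
$$H_t(x,x')=\tau+\sum_{s=0}^th_s(x_s-x)(x_s-x')=S_t+N_t(\bar x_t-x)(\bar x_t-x').$$
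In particular, $W_t:=S_tw_t=H_t(\rho_t,\xi_t)$. Since $H_{t+1}(x,x_{t+1})=H_t(x,x_{t+1})$, normal updating gives, for every real $x$,
$$x(a_{t+1}-a_t)+\phi_{t+1}-\phi_t=\frac{H_t(x,x_{t+1})\,h_{t+1}\iota_{t+1}}{N_{t+1}S_{t+1}}.\tag{3}$$
From (3) and the definitions,
$$\begin{aligned}\bar x_{t+1}-\bar x_t&=\hat h_tg_t/N_t,& S_{t+1}-S_t&=\hat h_tg_t^2,\\ b_{t+1}-b_t&=\hat h_tg_t\iota_{t+1}/S_{t+1},& N_{t+1}\eta_{t+1}-N_t\eta_t&=\sqrt{h_{t+1}}\,\epsilon_{t+1}.\end{aligned}\tag{4}$$
For $t\ge1$ we therefore have $N_t\asymp t$, $\mathbb E\eta_t^4\le Ct^{-2}$, $|w_t-1|\le Ct/\tau$, and
$$|\theta_{t+1}-\theta_t|\le C|\iota_{t+1}|\,(1/t+|g_t|/S_t).\tag{5}$$

Define the martingales $R_t=\sum_{s<t}\hat h_sg_s\epsilon_{s+1}/\sqrt{h_{s+1}}$ and $m_t=\sum_{s<t}(R_{s+1}-R_s)/S_{s+1}$. The increments of $R$ are conditionally normal with variance at most $S_{s+1}-S_s$. Hence $\mathbb Em_t^2\le1/\tau$ for all $t$. By (4),
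$$S_tb_t=\tau\Delta+R_t-\sum_{s<t}\hat h_sg_s\eta_s,\qquad b_t=\Delta+m_t-\sum_{s<t}\frac{\hat h_sg_s(\eta_s+b_sg_s)}{S_{s+1}}.\tag{6}$$

**The myopic gap.** Let $X=x(E)$ and $\psi(\theta)=x(e^*(\theta))$, and define $\rho$ on $X$ by $\rho(x(e))=u'(e)/v'(e)$. Let $\mathcal K$ be a compact neighborhood of the parameters in Assumption 2(i) on which that assumption still holds. On $\mathcal K$, $\psi$ is $C^2$, with $\psi_\phi<0$ and $\psi_a=\rho(\psi)\psi_\phi$. We have
$$D_t=F(b_t,\eta_t,\bar x_t),\qquad F(b,\eta,x)=\psi(A+b,\Phi+\eta-bx)-x .$$

Let $\mathcal B$ be the box in which $b$ is within $r_0$ of the segment between $0$ and $\Delta$, $|\eta|\le r_0$, and $x$ is within $r_0$ of $X$. Choose $r_0<1$ so small that the associated parameters lie in $\mathcal K$ and $x-\rho(\xi)\ge c$ for all such $x$ and all $\xi\in X$. On $\mathcal B$, the derivatives of $F$ are bounded and $F_b=\psi_\phi\cdot(\rho-x)\ge c$.

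Put $h=v(e_\infty)^2$ and $k=F_b(\Delta,0,x_\infty)$. Direct differentiation gives
$$\kappa=k\sqrt h,\qquad \lambda=-\Delta\psi_\phi(\theta_\infty)=\frac{k\Delta}{x_\infty-\rho(x_\infty)}.\tag{7}$$

**Stopping times.** Fix $K\ge1$ and $L\ge2$. Let $\nu$ be the first $t\ge1$ at which one of the following occurs:

- $|\eta_t|>Kt^{-1/3}$;
- $|m_t|>\tau^{-1/3}$;
- $t\le\tau^3$ and $|\epsilon_t|>\tau^{1/4}$.

Doob's inequality, applied to $m$ and on dyadic blocks to $N_t\eta_t$, gives $\mathbb P[\nu<\infty]\le C/K^2+o(1)$. Summation by parts gives $|R_t|\le2S_t\max_{s\le t}|m_s|$. By (6) and Cauchy–Schwarz,
$$|b_t-\tau\Delta/S_t|\le2\tau^{-1/3}+CKt^{1/6}S_t^{-1/2}\qquad(t<\nu).\tag{8}$$

Let $\sigma$ be the first date with $w_t\notin(1/L,L)$, and $\sigma^+$ the first with $|w_t|\ge L$. Then $\sigma^+\ge\sigma\ge c\tau$. We call the exit at $\sigma$ *upward* if $w_\sigma\ge L$ and *downward* otherwise.

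From Step 2 on, constants may depend on $K$ and $L$ unless we say otherwise. The symbols $O_P$ and $o_P$ refer to the event $\{\nu=\infty\}$.

### A.2 Main Results

**Step 1: Experimentation Is Small.**

**Lemma 1.** *If $t\ge1$, $\theta_t\in\mathcal K$ and $\bar x_t$ is within $r_0$ of $X$, then*
$$|d_t|\le C\big(|w_t|/t+t^{-4}\big)\le C\big(1/t+|D_t|/\tau\big).$$

*Proof.* Let $\tilde{\mathbb E}$ be the agent's expectation at date $t$. Put
$$z_j=x_{t+j+1}-\xi_t,\qquad V_j=\theta_{t+j}-\theta_t,\qquad \ell_j=(\rho_t,1)\cdot V_j .$$
By strong concavity at $\theta_t$, a Taylor expansion of $u$ and $v$, and boundedness of $z_j$,
$$\begin{aligned}Q(e_{t+j+1},\theta_{t+j})-Q(e^*(\theta_t),\theta_{t+j})&\le-cz_j^2+C|z_j\ell_j|+Cz_j^2|V_j|\\&\le-\tfrac c2z_j^2+C\ell_j^2+C|V_j|^8 .\end{aligned}$$
The optimal strategy does at least as well as playing $e^*(\theta_t)$ forever. Hence
$$\mathcal Z:=\sum_j\delta^j\tilde{\mathbb E}z_j^2\le C\sum_j\delta^j\tilde{\mathbb E}\big[\ell_j^2+|V_j|^8\big].$$

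Let $\bar z_i=\max_{l\le i}|z_l|$. The two formulas for $H$ give $|H_{t+i}(\rho_t,x_{t+i+1})|\le|W_t|+CN_{t+i}\bar z_i$. Also $|g_{t+i}|\le|D_t|+2\bar z_i$, and $|D_t|/S_t\le C(1+|w_t|)/t$ by (1).

Subjectively, the forecast errors are conditionally centered normals with bounded variance. Set $Y_j=\tau^{-2}\sum_{l<j}(j-l)z_l^2$. By (3) and (5), the predictable variations of the martingales $\ell$ and $V$ satisfy
$$\langle\ell\rangle_j\le C\big(jw_t^2/t^2+Y_j\big),\qquad \langle V\rangle_j\le C\min\big\{1,\ j(1+w_t^2)/t^2+Y_j\big\}.$$
The constant bound holds because $\langle V\rangle_j$ equals the reduction in the trace of the posterior covariance.

The Burkholder–Davis–Gundy inequality, applied to a Brownian interpolation of $V$, gives $\tilde{\mathbb E}|V_j|^8\le C\tilde{\mathbb E}\langle V\rangle_j^4$. Since $|w_t|/t\le C$, this is at most $Cj^4(t^{-8}+w_t^2/t^2)+C\tilde{\mathbb E}Y_j$. Summing over $j$,
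$$\mathcal Z\le C(w_t^2/t^2+t^{-8})+C\tau^{-2}\mathcal Z .$$
As $d_t^2\le\mathcal Z<\infty$, the first claim follows. The second follows from (1). ∎

**Step 2: Beliefs Stay Near the Stable Belief While Responsiveness Is Bounded.**

Choose $T_0$, depending on $K$, so that $\eta_t$ and $\bar x_t$ lie in the ranges allowed by $\mathcal B$ whenever $T_0\le t<\nu$.

**Lemma 2.** *There is a $\gamma\in(0,1/10)$ such that, with $\varepsilon(t)=t^{-\gamma}+\tau^{-3\gamma}$, all $1\le t<\nu$ with $t\le\sigma^+$ satisfy*
$$|b_t-\Delta|+\Big(\frac{S_t}\tau-1\Big)\le C\tau^{-3\gamma},\qquad |\bar x_t-x_\infty|+|g_t|+\Big|\frac{N_t}{ht}-1\Big|\le C\varepsilon(t).$$

*Proof.* By Assumption 2(ii), $-F(\Delta,0,x)/(x-x_\infty)$ is bounded above and bounded away from zero. Suppose $|b_s-\Delta|\le\beta$ for $s\le t$, where $1/\tau\le\beta\le r_0$. By (4) and Lemma 1, after enlarging $T_0$, there is a $\mu\in(0,1/10]$ such that
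$$|\bar x_{s+1}-x_\infty|\le(1-2\mu/s)\,|\bar x_s-x_\infty|+C(\beta+s^{-1/3})/s\qquad(T_0\le s\le t).$$
By induction,
$$|\bar x_t-x_\infty|+|g_t|\le C(t^{-\mu}+\beta).\tag{9}$$
If $t+1<\nu$, then (6) gives
$$|b_{t+1}-\Delta|+\Big(\frac{S_{t+1}}\tau-1\Big)\le\tau^{-1/3}+\frac C\tau\sum_{s\le t}\big(g_s^2+|g_s\eta_s|\big).\tag{10}$$

Let $t_1=\tau^{1+\mu/2}$. For $t\le t_1$, use the induction hypothesis $\beta=\tau^{-\mu}$. The sum in (10) is at most
$$C\big(t_1^{1-2\mu}+t_1\tau^{-2\mu}+t_1^{2/3}\big)\le C\tau^{1-3\mu/2},$$
which closes the induction.

For $t_1<t<\sigma^+$, use the hypothesis that the left side of (10) has so far been at most $r_0$. Then (1) and Lemma 1 give $|g_t|\le C\tau/t$. These dates add at most $C(\tau^2/t_1+\tau t_1^{-1/3})\le C\tau^{1-\mu/2}$ to the sum, which closes this induction too.

Finally, apply (9) with $\beta=C\tau^{-\mu/2}$, average over dates to bound $N_t$, and take $\gamma=\mu/6$. ∎

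**Step 3: The Dynamics of Responsiveness.**

**Lemma 3.** *For $T_0\le t<\sigma^+$ and $t+1<\nu$,*
$$w_{t+1}=w_t(1+\chi_{t+1})+O\Big(\frac{1+\epsilon_{t+1}^2}{t^3\tau}\Big),$$
*where*
$$\chi_{t+1}=\frac{\kappa_t}\tau\big(\epsilon_{t+1}-\sqrt{h_{t+1}}\,\eta_t\big)+\frac{\lambda_t}t(w_t-1)+O\Big(\frac{1+\epsilon_{t+1}^2}{t\tau}\Big).$$
*The coefficients $\kappa_t=\kappa+O(\varepsilon(t))$ and $\lambda_t=\lambda+O(\varepsilon(t))$ are $\mathcal F_t$-measurable.*

*Proof.* Write $\iota=\iota_{t+1}$ and $\ell=(\rho_t,1)\cdot(\theta_{t+1}-\theta_t)$. Both $\theta_t$ and $\theta_{t+1}$ lie in $\mathcal K$, and $|\theta_{t+1}-\theta_t|\le C|\iota|/t$ by (5). Because $Q$ is linear in $\theta$, we have exactly $Q_e(e^*(\theta_t),\theta_{t+1})=v'(e^*(\theta_t))\,\ell$. The mean value theorem in $e$ gives
$$\xi_{t+1}-\xi_t=\big(\psi_\phi(\theta_t)+O(|\iota|/t)\big)\,\ell .$$

Let $f(\xi)=(\bar x_{t+1}-\rho(\xi))(\bar x_{t+1}-\xi)$. The two formulas for $H$ give
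$$W_{t+1}=W_t+h_{t+1}(x_{t+1}-\rho_t)d_t+N_{t+1}\big[f(\xi_{t+1})-f(\xi_t)\big].$$
Put $k_t=f'(\xi_t)\psi_\phi(\theta_t)=k+O(\varepsilon(t))$. Substituting (3) for $\ell$,
$$W_{t+1}=W_t+O(|d_t|)+\big(k_t+O(|\iota|/t)\big)\big[W_t-N_t(\bar x_t-\rho_t)d_t\big]\frac{h_{t+1}\iota}{S_{t+1}}.$$

By Lemma 1, $d_t=W_t\,O(1/(t\tau))+O(t^{-4})$, with $\mathcal F_t$-measurable coefficients. Dividing by $S_{t+1}$ gives the stated form with
$$\chi_{t+1}=\frac{\kappa_t}\tau\sqrt{h_{t+1}}\,\iota-\frac{\hat h_tg_t^2}{S_{t+1}}+O\Big(\frac{1+\iota^2}{t\tau}\Big).$$
After substituting for $\iota$, the terms containing $g_t$ sum to $-(kh\Delta+O(\varepsilon(t)))\,g_t/\tau$. By (1) and Lemma 1,
$$g_t=-\frac{(w_t-1)S_t}{N_t(\bar x_t-\rho_t)}+O(1/t).$$
Lemma 2 and (7) complete the proof. ∎

In particular, $|\chi_{t+1}|\le C(1+\epsilon_{t+1}^2)/\tau$. On $\{\nu=\infty,\ \sigma\le\tau^3\}$, the value $w_\sigma$ is therefore within $o(1)$ of $L$ or of $1/L$.

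**Step 4: Low Responsiveness Is a Trap.**

**Lemma 4.** *Let $\mathcal A$ be the event that $\sigma<\nu$, $|w_\sigma|\le1/L$ and, if $\lambda<0$, also $\sigma\ge\tau^2$. Then*
$$\mathbb P[\mathcal A,\ \nu=\infty,\ \sigma^+<\infty]\le C_0/\log L+o(1),$$
*where $C_0$ does not depend on $K$ or $L$.*

*Proof.* Consider dates $\sigma\le t<\nu$ before $|w|$ returns to $[1,\infty)$. On $\{\nu=t+1\}$, set the remainders in Lemma 3 to zero. For every real $\chi$,
$$|1+\chi|^{1/2}\le1+\chi/2-\chi^2/8+C|\chi|^3 .$$
Since $t\ge c\tau$, we have $\mathbb E_t\chi_{t+1}^2\ge\kappa^2/(2\tau^2)$ and $\mathbb E_t|\chi_{t+1}|^3\le C\tau^{-3}$. The term $\lambda_t(w_t-1)/t$ is negative if $\lambda>0$, and at most $3|\lambda|/t$ if $\lambda<0$. Consequently,
$$\mathbb E_t\big[|w_{t+1}|^{1/2}\mathbf 1_{t+1<\nu}\big]\le e^{\pi_t}|w_t|^{1/2}+C\tau^{-1/2}t^{-3/2},$$
where, for constants $c_1,C_1$ independent of $K$ and $L$,
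$$\pi_t=\Big(\frac{C_1|\eta_t|}\tau-\frac{c_1}{\tau^2}\Big)^++\Big(\frac C{t\tau}-\frac{c_1}{\tau^2}\Big)^++\mathbf 1_{t\ge\tau^2}\Big(\frac{C_1}t-\frac{c_1}{\tau^2}\Big)^+ .$$

By the fourth-moment bound on $\eta_t$, the first term has expectation $O(\min\{t^{-1/2}/\tau,\ \tau^2/t^2\})$. The second sums to $o(1)$, and the third has a bounded sum. Thus $\mathbb E\sum_{t\ge1}\pi_t$ is bounded independently of $K$ and $L$ for large $\tau$.

On $\mathcal A$, the process
$$|w_t|^{1/2}\mathbf 1_{t<\nu}\exp\Big(-\sum_{s=\sigma}^{t-1}\pi_s\Big)+C\tau^{-1/2}\sum_{s\ge t}s^{-3/2},$$
stopped when $|w_t|\ge1$, is a nonnegative supermartingale. It starts below $L^{-1/2}+o(1)$. If $|w|$ returns to $[1,\infty)$ and $\nu=\infty$, then either this process reaches $L^{-1/4}$ or $\sum\pi_t>\frac14\log L$. The maximal inequality and Markov's inequality give the claim. ∎

**Step 5: High Responsiveness Causes a Permanent Collapse.**

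In this step $\lambda>0$, so $\Delta>0$. Fix $s_1\ge1$ and $\Lambda\ge\max\{4,8\Delta/r_0\}$. Let $t_0$ be the first date with $S_t>\Lambda\tau$, and put $P_t=(S_t-S_\sigma)/S_t$.

**Lemma 5.** *Let $L$ be large given $\Lambda$ and $s_1$. Outside an event of probability at most $e^{-\Delta\sqrt L/4}+Cs_1/L$, the following holds. If $\nu=\infty$ and there is an upward exit at $\sigma\le s_1\tau^2$, then $\sigma<t_0\le(1+C\Lambda/L)\sigma$, and for $\sigma\le t<t_0$,*
$$|\bar x_t-\bar x_\sigma|\le C\Lambda/L,\qquad -g_t\ge cP_t,\qquad \mathbb E_t\iota_{t+1}>0 .$$
*Here $c$ and $C$ do not depend on $K,L,\Lambda$ or $s_1$.*

*Proof.* By the exponential supermartingale inequality and Doob's inequality, outside an event of the stated probability,
$$R_t-R_\sigma\le\sqrt L+\tfrac\Delta8(S_t-S_\sigma)\ \text{ for all }t\ge\sigma,\qquad \max_{t\le2s_1\tau^2}N_t|\eta_t|\le\sqrt L\,\tau .$$
Let $D^*=-D_\sigma$. By (1), $D^*\ge cL\tau/\sigma$. Hence $\sqrt L/\tau\le Cs_1D^*/\sqrt L$, and $|\eta_t|\le CD^*/\sqrt L$ on $[\sigma,2\sigma]$. By (8), the state remains in $\mathcal B$ on this interval. By Lemma 2, $\sigma<t_0$ and $b_\sigma\ge3\Delta/4$.

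We claim that for some $c_2>0$,
$$-D_t\ge D^*/2+c_2P_t\qquad(\sigma\le t\le2\sigma,\ t<t_0).\tag{11}$$
This is clear at $\sigma$. Suppose it holds at the dates $s\in[\sigma,t)$. Lemma 1 gives $|d_s|\le C|D_s|/\tau$, so
$$-g_s\ge|D_s|/2\ge D^*/4 .$$
For large $L$, it follows that $|\eta_s|\le\frac\Delta8|g_s|$. The first identity in (6) then yields
$$b_t-b_\sigma\le-b_\sigma P_t+\frac{\sqrt L}\tau+\frac\Delta4P_t\le\frac{\sqrt L}\tau-\frac\Delta2P_t .$$
By (4),
$$|\bar x_t-\bar x_\sigma|\le\sum_{s=\sigma}^{t-1}\frac{S_{s+1}-S_s}{N_s|g_s|}\le\frac{C(S_t-S_\sigma)}{L\tau}\le\frac{C\Lambda}LP_t .$$
Using $F_b\ge c$ and the bounds on the derivatives of $F$,
$$D_t-D_\sigma\le\frac{Cs_1}{\sqrt L}D^*-\Big(\frac{c\Delta}2-\frac{C\Lambda}L\Big)P_t .$$
For large $L$ this proves (11), with $c_2=c\Delta/4$.

Now let $z_t=D^*+(S_t-S_\sigma)/(\Lambda\tau)$. On the range of (11), $z_t$ is bounded and $z_{t+1}-z_t\ge cz_t^2/(\Lambda\tau)$. So $1/z_t$ falls by at least $c/(\Lambda\tau)$ per period. The range therefore contains at most $C\Lambda\tau/D^*\le C\Lambda\sigma/L<\sigma$ dates, which bounds $t_0$.

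Finally, $b_t\ge\Delta/(2\Lambda)$ before $t_0$ by (8). Hence $\mathbb E_t\iota_{t+1}=-\eta_t-b_tg_t>0$ for large $L$. ∎

**Lemma 6.** *If $\nu=\infty$ and $t_0\le2s_1\tau^2$, then $|b_t|\le8\Delta/\Lambda$ for all $t\ge t_0$.*

*Proof.* Let $\beta=2\Delta/\Lambda$. Call a date $s\ge t_0$ *informed* if $S_s\ge s^{2/5}$. The date $t_0$ is informed, and (8) gives $|b_s|\le\beta$ at every informed date.

Suppose $t\ge t_0$ is the first date with $|b_t|>4\beta$, and let $s_0<t$ be the last informed date before it. By (4) and Cauchy–Schwarz, $\bar x$ moves by at most
$$C\big(S_{\min\{2n,t\}}/n\big)^{1/2}\le Cn^{-3/10}$$
on each block $[n,\min\{2n,t\}]$ with $s_0\le n<t$. Sum over dyadic blocks. Since $s_0\ge c\tau$, we get $\bar x_s=\bar x_{s_0}+o(1)$ on $[s_0,t]$. Also $\eta_s$ and $d_s$ are $o(1)$ on $[s_0,t)$. Thus, uniformly on that interval,
$$g_s=f(b_s)+o(1),\qquad f(b)=F(b,0,\bar x_{s_0}).$$

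Assume $b_t>4\beta$; the other case is symmetric. Since $f'\ge c$, we have $|f|\ge c\beta/2$ on at least one of $[\beta,2\beta]$ and $[3\beta,4\beta]$. While $b_s$ lies in that interval, $g_s(\eta_s+b_sg_s)>0$. By the second identity in (6), $b$ can then rise by at most $2\tau^{-1/3}$ during one visit to the interval. Its single steps are $o(1)$, so it cannot cross the interval, a contradiction. ∎

**Step 6: Which Exit Occurs.**

Define
$$y_t=\tau(1-1/w_t),\qquad J_t=t^{-\lambda}\big(y_t-(k/\lambda)N_t\eta_t\big).$$
For $T_0\le t<\sigma$, $t+1<\nu$ and $t+1\le\tau^3$, Lemma 3 gives
$$y_{t+1}-y_t=\frac{\lambda_t}ty_t+\frac{\kappa_t}{w_t}\big(\epsilon_{t+1}-\sqrt{h_{t+1}}\,\eta_t\big)+O\Big((1+\epsilon_{t+1}^4)\big(\tfrac1t+\tfrac1\tau\big)\Big).$$
Put $\omega_t=t^{-\gamma}+|w_t-1|\le C$ and $\kappa'=\kappa(1-1/\lambda)\ne0$. By (4) and Lemma 2, the leading terms in $\eta_t$ cancel, leaving
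$$\begin{aligned}J_{t+1}={}&\big(1+O(t^{-1-\gamma})\big)J_t+t^{-\lambda}\big(\kappa'+O(\omega_t)\big)\epsilon_{t+1}\\&+t^{-\lambda}\,O\Big(\omega_t|\eta_t|+(1+\epsilon_{t+1}^4)\big(\tfrac1t+\tfrac1\tau\big)\Big).\end{aligned}\tag{12}$$
The coefficient of $\epsilon_{t+1}$ in the first line is $\mathcal F_t$-measurable.

Below, maxima involving $J$, $y$ or $w$ are restricted to dates $t\le\sigma$ with $t<\nu$. Let
$$\Gamma(T,n)=\Big(\sum_{t=T}^nt^{-2\lambda}\Big)^{1/2}+\sum_{t=T}^nt^{-\lambda-1/2}.$$
For $T_0\le T\le n\le\tau^2$, Doob's and Gronwall's inequalities applied to (12) give
$$\begin{aligned}\mathbb E\max_{T_0\le t\le n}|J_t|&\le C\,\Gamma(1,n),\\ \mathbb E\max_{T\le t\le n}|J_t-J_T|&\le C\big(T^{-\gamma}\Gamma(1,n)+\Gamma(T,n)\big).\end{aligned}\tag{13}$$

**Lemma 7.** *Let $\lambda<1/2$. The noise and $B$ can be defined on one probability space so that, as $\tau\to\infty$ and then $L\to\infty$, the following hold on $\{\nu=\infty\}$ up to vanishing probability.*

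*(i) If $I_\lambda>0$, the exit is upward and $\kappa^2\sigma/\tau^2\to\Theta$ in probability.*

*(ii) If $I_\lambda<0$, the exit is downward and $\tau^2\le\sigma\le\tau^3$.*

*Proof.* Let $\vartheta=\kappa^2/\tau^2$, and realize the noise as $\epsilon_t=(B^\circ_{t\vartheta}-B^\circ_{(t-1)\vartheta})/\sqrt\vartheta$ for a Brownian motion $B^\circ$. Set
$$B_s=B^\circ_s-\int_0^sB^\circ_r\,\frac{dr}r .$$
This centered Gaussian process has covariance $\min\{s,s'\}$, so it is a Brownian motion (Jeulin and Yor, 1990).

*Early dates.* Here $\Gamma(1,n)\le Cn^{1/2-\lambda}$. Summing (13) over dyadic blocks gives $\mathbb E\max_{t\le n}|y_t|\le C\sqrt n$. For small $s_0>0$, therefore,
$$\mathbb E\max_{t\le s_0/\vartheta}|1-1/w_t|\le C\sqrt{s_0}.\tag{14}$$

*Later dates.* Fix $s_2>s_0$ and let $Y(s)=\log w_{\lfloor s/\vartheta\rfloor}$. Expand $\log(1+\chi)=\chi-\chi^2/2+O(|\chi|^3)$ in Lemma 3, and sum over $s_0\le t\vartheta<s$. Uniformly in $s\le\min\{s_2,\sigma\vartheta\}$, and up to $o_P(1)$:

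- The terms $\kappa_t\epsilon_{t+1}/\tau$ sum to $B^\circ_s-B^\circ_{s_0}$.
- The terms $\kappa_t\sqrt{h_{t+1}}\eta_t/\tau$ sum to $\int_{s_0}^sB_r^\circ\,dr/r$. This is because the stopped martingale $N_t\eta_t-\sqrt h\sum_{j\le t}\epsilon_j$ has $L^2$ norm $O(t^{1/2-\gamma})$.
- The squares $\chi^2$ sum to $s-s_0$, while the cubes and remainders are negligible.

Consequently,
$$Y(s)=Y(s_0)+\log\frac{M_s}{M_{s_0}}+\int_{s_0}^s\frac\lambda r\big(e^{Y(r)}-1\big)\,dr+o_P(1).$$
The drift is Lipschitz for $e^Y\in[1/(2L),2L]$. By Gronwall's inequality, until the exit, $Y$ is within $o_P(1)$ of the exact solution with the same initial value. Differentiation verifies that this solution is
$$e^{-Y(s)}=\frac{s^\lambda(c_0-U_s)}{M_s},\qquad c_0=\int_0^{s_0}r^{-\lambda}dM_r-s_0^{-\lambda}M_{s_0}\big(1-e^{-Y(s_0)}\big).$$

By (14), $c_0=O_P(s_0^{1/2-\lambda})$. So $c_0s^\lambda/M_s$ vanishes uniformly on $[s_0,s_2]$ as $s_0\to0$. Let $Z_s=-s^\lambda U_s/M_s$, which is continuous with $Z_0=1$. Letting $\tau\to\infty$ and then $s_0\to0$,
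$$\sup_{s\le\min\{s_2,\sigma\vartheta\}}\big|1/w_{\lfloor s/\vartheta\rfloor}-Z_s\big|=o_P(1).$$

If $I_\lambda>0$, then $Z$ is positive before $\Theta$ and vanishes at $\Theta$. If $I_\lambda<0$, then $Z$ is positive everywhere and tends to infinity, because $M$ decays exponentially. Choosing $L$ large and then $s_2$ large proves both claims. ∎

**Lemma 8.** *Let $\lambda\ge1/2$. Set $n=\lceil\tau^2/\log^8\tau\rceil$ if $\lambda=1/2$, and $n=\lceil\sqrt\tau\rceil$ if $\lambda>1/2$.*

*(i) If $\lambda=1/2$, then $J_n/(\kappa\sqrt{2\log\tau})$ is asymptotically standard normal.*

*(ii) If $\lambda>1/2$, then $|J_n|$ is tight in $(0,\infty)$ as $\tau\to\infty$, and each sign of $J_n$ has probability bounded away from zero.*

*(iii) On $\{\nu=\infty\}$, up to vanishing probability, $\sigma\le\tau^2$ and the exit is upward exactly when $J_n>0$. In that case $\sigma^\lambda J_n=(1-1/L+o_P(1))\,\tau$.*

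*Proof of (i).* By (13), $\max_{t\le n}|J_t|=O_P(\log\tau)$. Hence $\max_{t\le n}|w_t-1|=O_P(\log^{-3}\tau)$, and $\sigma>n$ up to vanishing probability. It follows that the sums
$$\sum_{t\le n}\omega_t^2/t,\qquad \sum_{t\le n}t^{-1/2}\omega_t|\eta_t|,\qquad \sum_{t\le n}t^{-1-\gamma}|J_t|$$
are all $O_P(1)$. So is the contribution of the last remainder in (12). Thus
$$J_n=-\kappa\sum_{1\le t<n}t^{-1/2}\epsilon_{t+1}+O_P(1).$$
The claim follows because $K$ is arbitrary.

*Proof of (ii).* Now $\Gamma(1,\infty)<\infty$, so $J_n$ is tight by (13). For $t\le n$ we have $t<\sigma$, $\omega_t\le Ct^{-\gamma}$ and $1/\tau\le1/t$.

Fix a large $T$ and put $\varsigma=T^{1/2-\lambda}$. The variable $\mathcal N=\kappa'\sum_{t=T}^{n-1}t^{-\lambda}\epsilon_{t+1}$ is normal and independent of $\mathcal F_T$, with standard deviation of order $\varsigma$. For $t\ge T$ we have $\mathbb E_T|\eta_t|\le C(T|\eta_T|/t+t^{-1/2})$. Applying Doob's and Gronwall's inequalities to (12) conditionally, on $\{T<\nu\}$,
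$$\mathbb E_T\big[|J_n-J_T-\mathcal N|\,\mathbf 1_{n<\nu}\big]\le CT^{-\gamma}\big(|J_T|+T^{1-\lambda}|\eta_T|+\varsigma\big).\tag{15}$$

We first show that no mass accumulates at zero. Since $\sqrt T\eta_T$ is tight, the error in (15) is at most $T^{-\gamma/2}(|J_T|+\varsigma)$, except with a probability that vanishes as $T\to\infty$. If in addition $|J_n|\le T^{-\gamma/2}\varsigma$, then
$$|J_T+\mathcal N|\le T^{-\gamma/2}(|J_T|+2\varsigma).$$
By normality of $\mathcal N$, this has conditional probability $O(T^{-\gamma/2})$, uniformly in $J_T$. Letting $T$ and then $K$ grow proves tightness in $(0,\infty)$.

To obtain both signs, consider for either choice of sign the event
$$|\phi_t-\phi_\infty|\le1/t\ \ (1\le t<T),\qquad \pm(\phi_T-\phi_\infty)\in[T^{-2/5},2T^{-2/5}].$$
Fix $T$. By (3), along this event each step of $\phi_t$ is conditionally normal, with bounded mean and with variance bounded above and away from zero, uniformly in large $\tau$. The event thus has probability bounded away from zero. On it, the first $T$ shocks are bounded, so $a_t-\tilde a$ and $m_t$ are $O(1/\tau)$ for $t\le T$.

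For large $\tau$, Lemma 1 gives $|x_{t+1}-x_\infty|\le C/t$ for $1\le t<T$, with $C$ independent of $T$. Hence, for $1\le t\le T$,
$$\bar x_t-x_\infty=O\Big(\frac{\log2t}t\Big),\qquad \eta_t=\phi_t-\phi_\infty+O\Big(\frac{\log2t}t\Big).$$
So $T<\nu$ for some $K$ that does not depend on $T$. We fix that $K$ and take $L=2$; the variable $J_n$ depends on neither. By Doob's inequality, the conditional probability of $\nu\le n$ is $O(T^{-1/3})+o(1)$.

By (1), as $\tau\to\infty$ and then $T\to\infty$,
$$J_T\sim k(1-1/\lambda)\,T^{-\lambda}N_T(\phi_T-\phi_\infty).$$
This has the prescribed sign and is of order $T^{3/5-\lambda}$. It dominates both $\varsigma$ and the right side of (15). For a large fixed $T$, therefore, $J_n$ has the sign of $J_T$ with conditional probability at least one half.

*Proof of (iii).* By (13), and Doob's inequality for $N_t\eta_t$ on dyadic blocks, $\max_{n\le t\le\tau^2}|t^{-\lambda}y_t-J_n|$ is $O_P(\log\log\tau)$ if $\lambda=1/2$, and $o_P(1)$ if $\lambda>1/2$. By (i) and (ii),
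$$y_t=t^\lambda J_n\,(1+o_P(1))\quad\text{uniformly on }n\le t\le\min\{\sigma,\tau^2\}.$$
Before $\sigma$ we have $|y_t|\le L\tau$, whereas $\tau^{2\lambda-1}|J_n|\to\infty$ in probability. So $\sigma\le\tau^2$, and $y_\sigma$ has the sign of $J_n$. At an upward exit, $y_\sigma=(1-1/L+o(1))\tau$. ∎

**Proof of Theorems 1 and 2.** Given $\alpha$, fix a large $\Lambda$ and a small $\alpha'\in(0,1/2)$. Given any tolerance for error probabilities, choose $K$ and $s_1$ large, then $L$ large, and then $\tau$ large.

For $\lambda<0$ we have $I_\lambda<0$. For $0<\lambda<1/2$ we have $\mathbb P[I_\lambda=0]=0$, as shown in Section A.3. By Lemmas 7 and 8, an exit occurs up to the tolerated probability, and it meets the conditions of Lemma 4 or Lemma 5.

*Downward exit.* Lemma 4 gives $\sigma^+=\infty$. By Lemma 2, $T^*=\infty$ and $\sup_{t\ge\tau}|\theta_t-\theta_\infty|=o(1)$.

*Upward exit.* Let $t_-$ be the first date with $S_t>(1+\alpha')\tau$. Recall that $\phi_t=\Phi+\eta_t-b_t\bar x_t$. Lemmas 2 and 5 and inequality (8) give $|\theta_t-\theta_\infty|\le\alpha$ for $\tau\le t<t_-$. Lemma 6 gives $|\theta_t-\theta^*|\le\alpha$ for $t\ge t_0$.

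By (8), $t_-\le T^*\le t_0$. On $[t_-,t_0)$, Lemma 5 gives $|g_t|\ge c\alpha'$. Hence $t_0-t_-<C_\alpha\tau$, with $C_\alpha$ independent of the tolerance.

In both cases the state lies in $\mathcal B$ for all $t\ge\tau$, so Lemma 1 gives the statement about actions. This proves Theorem 1.

Up to the tolerated probability, collapse occurs exactly when the exit is upward, and then
$$\sigma\le T^*\le(1+C\Lambda/L)\sigma .$$
Lemmas 7 and 8 now give all of Theorem 2 except the last sentence of (iv).

For that sentence, give the myopic agent and the myopic dogmatist the same noise. Their first actions agree. The function $\max_eQ(e,\tilde a,\phi)$ is convex in $\phi$, and $v$ is injective. So the maximizer is unique for all but countably many $\phi$, and $e^*$ is continuous at the corresponding points $(\tilde a,\phi)$. The dogmatist's $\phi_t$ has a density for $t\ge1$. By induction, the agent's history up to any fixed date converges almost surely to the dogmatist's.

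In particular, $J_t$ converges to
$$J_t^\infty=-t^{-\lambda}N_t\big[(\bar x_t-\rho_t)D_t+(k/\lambda)\eta_t\big],$$
evaluated along the dogmatist's path. The bounds (13) pass to the limit, and $K$ is arbitrary. So $J_t^\infty$ converges almost surely to some $\zeta$, and $J_n\to\zeta$ in probability. By Lemma 8(ii), $\zeta\ne0$ almost surely. Thus $p_\tau\to\mathbb P[\zeta>0]$.

Lemma 2 also passes to the limit, so $\bar x_t\to x_\infty$ and $\xi_t\to x_\infty$ for the dogmatist. Moreover, $\eta_t=o(t^{\lambda-1})$ almost surely. Hence $D_t\sim-c\,\zeta t^{\lambda-1}$, and summing (4) gives $\bar x_t-x_\infty\sim c'\zeta t^{\lambda-1}$ with $c'>0$. It follows that
$$\phi_t-\phi_\infty=\eta_t-\Delta(\bar x_t-x_\infty)$$
eventually has the sign of $-\zeta$. ∎

### A.3 The Probability of Collapse

**Proof of Proposition 1.** For $0<\lambda<1/2$, integration by parts gives
$$I_\lambda=\lambda\int_0^\infty r^{-1-\lambda}\big(e^{B_r-r/2}-1\big)\,dr.\tag{16}$$
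Since $\mathbb E|M_r-1|\le C\min\{\sqrt r,1\}$, the variable $I_\lambda$ is integrable with mean zero.

Write $B_r=\min\{r,1\}B_1+B'_r$, where $B'$ is independent of $B_1$. Given $B'$, expression (16) is continuous and strictly increasing in $B_1$. It ranges over all of $\mathbb R$ and grows at least exponentially. So $I_\lambda$ is atomless, has full support, and is not normal. In particular, $p(\lambda)>0$.

The upper bound follows an argument of Kwapień (1994). Let $\mathcal G$ be the standard normal distribution function. Ehrhard's (1983) inequality states that, for a Gaussian measure $P$, the function $\mathcal G^{-1}(P(\cdot))$ is concave under convex combinations of nonempty convex Borel sets.

Expression (16) is convex in the path $B$ on a linear space of full measure. Hence $z\mapsto\mathcal G^{-1}(\mathbb P[I_\lambda\le z])$ is concave. Its inverse $f$ is increasing, convex and not affine, and $I_\lambda$ has the law of $f(B_1)$. Jensen's inequality gives $f(0)<\mathbb EI_\lambda=0$, so $p(\lambda)<1/2$.

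The quadratic variation of $I_\lambda-I_{\lambda'}$ is $\int_0^\infty(r^{-\lambda}-r^{-\lambda'})^2M_r^2\,dr$. It vanishes almost surely as $\lambda'\to\lambda\in[0,1/2)$, so $I_\lambda$ is continuous in probability. This gives continuity of $p$. Because $I_0=-1$, it also gives $p(\lambda)\to0$ as $\lambda\downarrow0$.

Finally, $I_\lambda-\int_0^1r^{-\lambda}dB_r$ stays bounded in probability as $\lambda\uparrow1/2$. So $\sqrt{1-2\lambda}\,I_\lambda$ converges in distribution to a standard normal, and $p(\lambda)\to1/2$. ∎
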